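# Conditional Value-at-Risk and the Computational Limits of Risk-Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints on conditional value-at-risk (CVaR) allow a loss distribution to be shaped by linear programming. It is shown that, unless P = NP, no polynomial-time method has a better worst-case guarantee in finite scenario models with linear losses. This holds for every criterion that depends only on the loss distribution and is monotone and lower semicontinuous. When some feasible portfolio is known to have a given distribution, the best value that can be guaranteed is the supremum of the criterion over the distributions with no higher CVaR at any level. Consequently, such a criterion can be minimized to every fixed accuracy, on bounded losses, if and only if it respects second-order stochastic dominance. For two-stage compositions of monetary risk measures, the second-stage measure must in addition be convex. Under a tail condition, which value-at-risk and mean-VaR criteria satisfy, the one-stage guarantees are optimal already for plain long-only portfolios. These results come from a dichotomy for distributions of vector outcomes in fixed dimension: a closed goal is either reached by one linear program or is NP-hard to reach.

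**Key Words:** Conditional value-at-risk, risk-shaping, scenarios, stochastic dominance, coherent risk measures, distortion risk measures, hardness of approximation

## 1 Introduction

A portfolio $x$ and a random scenario $y$ determine a loss $f(x,y)$, and risk management seeks a feasible $x$ for which the distribution of this loss is satisfactory. Many criteria for judging that distribution are in use. Value-at-risk (VaR), the probability of missing a target, trimmed tail means and the functionals of prospect theory are all nonconvex in $x$.

Rockafellar and Uryasev [27] showed that conditional value-at-risk, or CVaR, avoids this difficulty even for the discrete distributions of scenario models. Their minimization formula turns bounds on CVaR, at any number of confidence levels, into linear constraints. They called this technique risk-shaping, and contrasted it with the lack of efficient methods for VaR. The converse question is left open by their work. Which features of a loss distribution can be controlled efficiently at all, and does risk-shaping with CVaR miss any of them?

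Part of the answer is known within convex analysis. On an atomless space, CVaR is the least law-invariant convex risk measure above VaR [13], and it gives the best approximation of a chance constraint among those built from convex generating functions [22]. Such statements do not restrict general algorithms. Indeed, the method of Jiang and Xie [16] improves on the CVaR approximation, and Chen and Jiang [9] tighten it by scaling the scenarios, although they find the optimal scaling NP-hard to compute. Hardness is also known for mean-VaR portfolios [6], for chance constraints [17, 29], and for approximately maximizing the number of satisfied linear inequalities [14]. Each of these results concerns a particular criterion.

Here all monotone, lower semicontinuous criteria are treated together. Suppose that some feasible portfolio has loss distribution $\mu$. One linear program then finds a portfolio whose CVaR is at most that of $\mu$ at every confidence level. We prove that, unless P = NP, nothing more can be guaranteed in polynomial time: any closed, monotone requirement that does not follow from these CVaR inequalities is NP-hard to meet. Under the exponential time hypothesis, meeting it takes time nearly exponential in the number of assets, while exponential time suffices to reproduce $\mu$ exactly. For vector outcomes, with no monotonicity assumed, the same dichotomy holds with the convex order in place of the CVaR inequalities.

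Two axioms of risk theory thereby acquire a computational meaning. Among these criteria, the ones that can be minimized to every fixed accuracy are exactly the risk-averse ones. For a monetary risk measure applied at the second stage of a scenario tree, risk aversion is not enough and convexity is required. If that measure is positively homogeneous, it must be coherent in the sense of [4]. We also find the exact approximation factor, on nonnegative losses, of every left-continuous distortion risk measure.

The linear programs involved are known [2, 10, 27]. The contribution is the matching lower bound. Its spirit is that of Raghavendra's theorem [25] on one relaxation being optimal for a whole class of problems, but it rests only on the hardness of label cover [3, 21, 26]. Encoding labelings as points of a polytope goes back to work on quadratic programming [5, 12]; see also [7]. Comparing several edges at a common vertex is a device of Feige [11]. We add random payoffs that conceal an arbitrary prescribed distribution, and an averaging over many scales that removes all constraints except the budget and a bound on leverage.

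All lower bounds below are worst-case statements over scenario models. They do not cover portfolios restricted only by a budget, with unlimited short sales. Background on stochastic orders can be found in [13, 20].

## 2 General Concept of Distribution Shaping

A *scenario model* consists of scenarios $y_1,\ldots,y_N$ with probabilities $p_k>0$, a nonempty polytope $X\subset\mathbb R^n$, and a linear outcome

$$f(x,y)=x_1f_1(y)+\cdots+x_nf_n(y)\in\mathbb R^d .$$

The polytope is given by linear constraints, possibly with auxiliary variables. The dimension $d$ is fixed, and for $d=1$ the outcome is a loss. All data and all portfolios are rational. The distribution $\mu_x$ of $f(x,y)$ therefore belongs to the set $\mathcal D_d$ of distributions on finitely many rational points with rational probabilities. Each member of $\mathcal D_d$ is uniform on a finite list of points, if repetitions are allowed.

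Two kinds of feasible set will appear in the lower bounds. In a *sector model*, the assets are partitioned into sectors with budgets $b_u>0$ that sum to 1, and the feasible set is

$$X_{\rm sec}=\Big\{x\ge0\ \Big|\ \sum_{j\in\text{sector }u}x_j=b_u\ \text{ for all }u\Big\}.$$

The other kind is

$$X_L=\Big\{x\ \Big|\ \sum_jx_j=1,\ \ \sum_j|x_j|\le L\Big\},\qquad L\ge1 .$$

Thus $X_1$ is the set of fully invested long-only portfolios.

For a loss $Z$ with distribution $\mu$ and a level $\alpha\in(0,1)$, let $\zeta_\alpha(\mu)$ be the VaR, that is, the lower $\alpha$-quantile. Let $\phi_\alpha(\mu)$ be the CVaR, the mean of the upper $1-\alpha$ part of $\mu$. By [27, Theorem 10],

$$\phi_\alpha(\mu)=\min_\zeta F_\alpha(\mu,\zeta)=F_\alpha(\mu,\zeta_\alpha(\mu)),\qquad F_\alpha(\mu,\zeta)=\zeta+\frac{E[Z-\zeta]^+}{1-\alpha}.\tag{1}$$

**Definition 1** (two orders). *For $\mu,\nu\in\mathcal D_1$, write $\nu\preceq\mu$ if $\phi_\alpha(\nu)\le\phi_\alpha(\mu)$ for all $\alpha\in(0,1)$. For $\mu,\nu\in\mathcal D_d$, write $\nu\le_{\rm cx}\mu$ if there are random vectors $W\sim\nu$ and $Z\sim\mu$ with $E\{Z\,|\,W\}=W$.*

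The first relation is second-order stochastic dominance for losses [23], and the second is the convex order. The joint distribution of $(W,Z)$ can be taken rational, because it solves a rational system of linear equations and inequalities. When $d=1$, Jensen's inequality in (1) shows that $\nu\le_{\rm cx}\mu$ implies $\nu\preceq\mu$.

**Definition 2** (shaping problem). *Fix a benchmark $\mu\in\mathcal D_d$ and a goal $\mathcal G\subset\mathcal D_d$. An algorithm solves the shaping problem $(\mu,\mathcal G)$ on a class of models if, whenever a model in the class has some $x\in X$ with $\mu_x=\mu$, it returns a list of feasible portfolios, at least one of which has its distribution in $\mathcal G$.*

*The problem is called intractable on the class if both of the following hold:*

*(a) a polynomial-time algorithm for it would imply P = NP;*

*(b) an algorithm with running time $2^{n^{1-\delta}}$ times a polynomial in the input length, for any $\delta>0$, would refute the exponential time hypothesis.*

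That hypothesis is equivalent to saying that satisfiability of 3-CNF formulas with $S$ clauses cannot be decided in time $2^{o(S)}$ [15]. Because lists are allowed, the algorithm never has to recognize members of $\mathcal G$. Intractability will thus reflect the difficulty of finding a portfolio, rather than of evaluating it.

**Definition 3** (closed goals). *A goal $\mathcal G$ is closed if it contains every $\nu\in\mathcal D_d$ that is a limit in distribution of members of $\mathcal G$ supported in a common bounded set. It is tail-closed if, in addition, it contains every $\nu\in\mathcal D_d$ that is a limit in distribution of members of $\mathcal G$ having the same mean as $\nu$. For $d=1$, it is monotone if it is preserved when losses are lowered in the sense of first-order stochastic dominance.*

The next result records what linear programming achieves. Part (a) is risk-shaping as in [27, Theorem 16] with the auxiliary thresholds held fixed, which gives the dominance constraints of [10]. For part (b), compare [2].

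**Proposition 4** (shaping by linear programming). *Let $\mu$ have support $\{z_1,\ldots,z_m\}$, and suppose that $\mu_x=\mu$ for some $x\in X$.*

*(a) For $d=1$, choose rational levels $\alpha_i$ with $\zeta_{\alpha_i}(\mu)=z_i$. The system*

$$x\in X,\qquad F_{\alpha_i}(\mu_x,z_i)\le\phi_{\alpha_i}(\mu),\quad i=1,\ldots,m,\tag{2}$$

*is feasible, and every solution has $\mu_x\preceq\mu$.*

*(b) For any $d$, the system*

$$x\in X,\quad q_{ki}\ge0,\quad\sum_iq_{ki}=1,\quad\sum_kp_kq_{ki}=\mu(\{z_i\}),\quad f(x,y_k)=\sum_iq_{ki}z_i\tag{3}$$

*is feasible, and every solution has $\mu_x\le_{\rm cx}\mu$.*

*Each system can be solved as a linear program of polynomial size.*

**Proof.** Let $Z\sim\mu$. By (1), the inequalities in (2) say that $E[f(x,y)-z_i]^+\le E[Z-z_i]^+$ for all $i$. They hold when $\mu_x=\mu$, and they become linear when a variable is introduced for each positive part. For any $\alpha$, the number $\zeta=\zeta_\alpha(\mu)$ is one of the $z_i$. Every solution therefore satisfies

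$$\phi_\alpha(\mu_x)\le F_\alpha(\mu_x,\zeta)\le F_\alpha(\mu,\zeta)=\phi_\alpha(\mu).$$

In (3), a portfolio with $\mu_x=\mu$ is feasible with $q_{ki}\in\{0,1\}$. For any solution, the numbers $p_kq_{ki}$ give the coupling required in Definition 1. □

In exponential time one can reproduce $\mu$ itself. By linearity, there are at most $n$ scenarios whose outcomes determine all the others. It suffices to try the at most $m^n$ assignments of support points to these scenarios, with one linear program for each. The next section shows that, in the worst case, there is essentially nothing between this search and Proposition 4.

## 3 Concealment and the Dichotomy

An instance of *label cover* consists of a bipartite multigraph $(U,V,\mathcal E)$ without isolated vertices, label sets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ gives labels in $\Sigma$ to $U$ and labels in $\Sigma'$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. We use the following published result.

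**Theorem 5** (Moshkovitz and Raz [21]). *For every fixed $s>0$, a 3-CNF formula with $S$ clauses can be transformed in polynomial time into a label cover instance with $|\mathcal E|\le S^{1+o(1)}$ and with label sets of size bounded in terms of $s$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $s$ of the edges.*

From this we build a market in which a prescribed distribution is attainable if the formula is satisfiable, while otherwise every portfolio is close to a constant. Below, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm.

**Theorem 6** (concealment of a distribution). *Fix $\lambda\in\mathcal D_d$ with mean $\bar z$, and rational numbers $\varepsilon>0$ and $L\ge1$. A 3-CNF formula with $S$ clauses can be transformed in polynomial time into a sector model with equally likely scenarios and $n\le S^{1+o(1)}$ assets, having the following properties.*

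*(a) Every $x\in X_L$ has $Ef(x,y)=\bar z$. For $x\in X_{\rm sec}$, all outcomes lie in the convex hull of the support of $\lambda$.*

*(b) If the formula is satisfiable, some $x\in X_{\rm sec}$ has $\mu_x=\lambda$.*

*(c) If it is not satisfiable, every $x\in X_L$ has $E\min\{1,|f(x,y)-\bar z|\}\le\varepsilon$.*

**Proof.** Take $R\ge1$ such that $E\|Z-\bar z\|^2\le R^2$ for $Z\sim\lambda$. Choose an integer $J\ge\max\{2,8RL/\varepsilon\}$ and define

$$K_1=1,\qquad D_j=J^2K_j^2,\qquad K_{j+1}=JD_j,\qquad j=1,\ldots,J.\tag{4}$$

Apply Theorem 5 with $s=1/(4D_J)$. None of these constants depends on the formula.

*The assets.* There is one asset for each pair $(u,a)\in U\times\Sigma$. The assets with first component $u$ form a sector, with budget $b_u=\deg(u)/|\mathcal E|$. For an edge $e=(u,v)$, define $\theta_e(x)\in\mathbb R^{\Sigma'}$ by

$$\theta_e(x)_c=\frac1{b_u}\sum_{a:\ \pi_e(a)=c}x_{u,a}.$$

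*The scenarios.* Let $\sigma$ be a permutation of $\mathcal E$ whose cycles are the sets $\mathcal E_v$ of edges at the vertices $v\in V$. Draw, independently and uniformly, a scale $j\in\{1,\ldots,J\}$, an edge $e=(u,v)$, and integers $t_1,\ldots,t_{D_J}\in\{1,\ldots,|\mathcal E|\}$. Denote these choices together by $\xi$, and put

$$e_i=\sigma^{t_i}(e),\qquad\theta_\xi(x)=\frac1{D_j}\sum_{i=1}^{D_j}\theta_{e_i}(x).\tag{5}$$

Each $e_i$ is uniform on $\mathcal E$, so its left endpoint has distribution $(b_u)_{u\in U}$. Given $e$, the $e_i$ are independent and lie in $\mathcal E_v$. Each of them takes any particular value with probability at most $2/|\mathcal E_v|$.

Next draw payoffs $h_c\sim\lambda$, one for each $c\in\Sigma'$, independently of each other and of $\xi$. This is done by uniform choices from a list representing $\lambda$. A scenario is a pair $y=(\xi,h)$, and its outcome is

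$$f(x,y)=\bar z\sum_{u,a}x_{u,a}+\sum_{c\in\Sigma'}\theta_\xi(x)_c\,(h_c-\bar z).\tag{6}$$

This is linear in $x$. The scenarios are equally likely and polynomially many.

*Properties (a) and (b).* For each $\xi$, the last sum in (6) has mean zero. If $x\in X_{\rm sec}$, then $\theta_\xi(x)$ is nonnegative with sum at most 1, so (6) is a convex combination of $\bar z$ and the $h_c$. This proves (a).

If $\ell$ satisfies every edge, invest $b_u$ in the asset $(u,\ell(u))$ for each $u$. Every $\theta_{e_i}(x)$ is then the unit vector at $\ell(v)$. Hence $f(x,y)=h_{\ell(v)}$, which has distribution $\lambda$ for each $\xi$. This proves (b).

*Property (c).* Assume that the formula is not satisfiable. We claim that

$$E\min\{1,\|\theta_\xi(x)\|\}\le4/J\qquad\text{when }x\ge0\text{ and }\sum_{u,a}x_{u,a}\le1.\tag{7}$$

Put $m_u=b_u^{-1}\sum_ax_{u,a}$. Then $\sum_ub_um_u\le1$, and $\|\theta_e(x)\|\le m_u$ for every edge $e$ at $u$. At scale $j$, call $u$ *light* if $m_u\le K_j$, *medium* if $K_j<m_u\le K_{j+1}$, and *heavy* otherwise. Split the sum in (5) according to the left endpoints of the $e_i$:

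$$\theta_\xi(x)=\theta^{\rm light}+\theta^{\rm med}+\theta^{\rm heavy}.$$

By Markov's inequality and a union bound, at every scale

$$P\{\theta^{\rm heavy}\ne0\}\le D_j/K_{j+1}=1/J.\tag{8}$$

Each $u$ is medium at no more than one scale. Averaging over the scales therefore gives

$$E\|\theta^{\rm med}\|\le\frac1J\sum_ub_um_u\le\frac1J.\tag{9}$$

For the light part, let $q_u$ be the probability vector on $\Sigma$ proportional to $(x_{u,a})_a$, chosen arbitrarily if $m_u=0$. For an edge $e$ at $u$, let $q_e$ be the image of $q_u$ under $\pi_e$. It has total mass at most 1. Let $\bar q_v$ be the average of $q_e$ over $\mathcal E_v$.

Label all vertices independently, using $q_u$ at $u$ and any probability vector dominating $\bar q_v$ at $v$. The expected fraction of satisfied edges is at least $E\langle q_e,\bar q_v\rangle=E\|\bar q_v\|^2$, where $e=(u,v)$ is uniform. Thus

$$E\|\bar q_v\|^2\le s.\tag{10}$$

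Now fix $j$. Let $w_i=\theta_{e_i}(x)$ if the left endpoint of $e_i$ is light, and $w_i=0$ otherwise. Then $\|w_i\|\le K_j$ and, coordinatewise,

$$0\le E\{w_i\,|\,e\}\le2K_j\bar q_v .$$

Conditional independence and (10) give $E\langle w_i,w_{i'}\rangle\le4K_j^2s$ for $i\ne i'$. Hence

$$E\|\theta^{\rm light}\|^2\le K_j^2/D_j+4K_j^2s\le2/J^2.\tag{11}$$

By (8), (9) and (11), the left side of (7) is at most $(2+\sqrt2)/J$. This proves the claim.

Any $x\in X_L$ can be written as $L(x'-x'')$ with $x'$ and $x''$ as in (7). Since $RL\ge1$,

$$E\min\{1,R\|\theta_\xi(x)\|\}\le8RL/J\le\varepsilon.\tag{12}$$

Finally, independence of the payoffs gives $E\{\|f(x,y)-\bar z\|^2\,|\,\xi\}\le R^2\|\theta_\xi(x)\|^2$. Jensen's inequality and (12) yield (c). □

The many scales are needed because a portfolio outside $X_{\rm sec}$ can create variability by concentrating on a few sectors. Estimates (8) and (9) show that a given degree of concentration is effective at only one scale.

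Individual assets in this market have rare, large outcomes. That is unavoidable on $X_1$, unless P = NP. If all assets had bounded second moments, the average of $K$ assets drawn with probabilities $x_j$ would approximate $f(x,y)$ with mean square error $O(1/K)$, as in Maurey's sampling argument. A list of $n^K$ portfolios would then approximate every portfolio.

**Theorem 7** (fundamental dichotomy). *Let $\mu\in\mathcal D_d$, and let $\mathcal G$ be a closed goal.*

*(a) If $\mathcal G$ contains every $\nu\in\mathcal D_d$ with $\nu\le_{\rm cx}\mu$, the linear program (3) solves the shaping problem $(\mu,\mathcal G)$ on all models.*

*(b) Otherwise, the problem is intractable on sector models with equally likely scenarios in which all feasible outcomes lie in the convex hull of the support of $\mu$. If $\mathcal G$ is tail-closed, it is also intractable on models with equally likely scenarios and $X=X_L$, for each fixed rational $L\ge1$.*

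**Proof.** Part (a) is Proposition 4(b). For (b), take $\nu\le_{\rm cx}\mu$ with $\nu\notin\mathcal G$. Write $\nu$ as the uniform distribution on $w^1,\ldots,w^m$. A rational coupling as in Definition 1 gives conditional distributions $\kappa_1,\ldots,\kappa_m\in\mathcal D_d$ such that $\kappa_k$ has mean $w^k$ and $m^{-1}\sum_k\kappa_k=\mu$.

In the sector case, call a distribution *admissible* if it is supported in the convex hull of the support of $\mu$. In the case of $X_L$, call it admissible if it has the same mean as $\nu$. By the relevant closedness assumption, there is a rational $\varepsilon>0$ such that

$$E\min\{1,|Z'-W|\}>\varepsilon\tag{13}$$

whenever $W\sim\nu$ and $Z'$ has an admissible distribution in $\mathcal G$. Otherwise, admissible members of $\mathcal G$ would converge in distribution to $\nu$.

Apply Theorem 6 in dimension $md$, with this $\varepsilon$, to $\lambda=\kappa_1\otimes\cdots\otimes\kappa_m$. Its mean is $(w^1,\ldots,w^m)$. Enlarge each scenario by an independent uniform index $k\in\{1,\ldots,m\}$, and take as the new outcome the $k$th block of the old one. Put $W=w^k$. The feasible set is $X_{\rm sec}$ or $X_L$, according to the case.

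By Theorem 6(a), every feasible portfolio has an admissible distribution. If the formula is satisfiable, some feasible portfolio has distribution $\mu$. An algorithm for the shaping problem must then list a feasible portfolio whose outcome $Z'$ satisfies (13). If the formula is not satisfiable, Theorem 6(c) shows that no feasible portfolio satisfies (13).

Satisfiability can therefore be decided by running the algorithm up to its time bound and testing each listed portfolio for feasibility and for (13). The tests take time polynomial in the lengths of the input and the list. This proves requirement (a) of Definition 2. Requirement (b) follows because $n\le S^{1+o(1)}$. □

Vector outcomes include the pair formed by a portfolio and an index, the rows of a joint chance constraint of fixed size, and the path of a portfolio over a fixed horizon. For a single loss and a monotone goal, the dividing line can be expressed entirely through CVaR.

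**Corollary 8** (optimality of CVaR constraints). *Let $\mu\in\mathcal D_1$, and let $\mathcal G$ be closed and monotone. If $\mathcal G$ contains every $\nu\in\mathcal D_1$ with $\nu\preceq\mu$, the CVaR constraints (2) solve the shaping problem. Otherwise, the conclusions of Theorem 7(b) hold.*

**Proof.** The first assertion is Proposition 4(a). Suppose that $\nu\preceq\mu$ and $\nu\notin\mathcal G$. Represent $\nu$ and $\mu$ as uniform distributions on the coordinates of rational vectors $w,z\in\mathbb R^m$. Taking $\alpha=1-k/m$ for $k<m$, and letting $\alpha\to0$ for $k=m$, we see that the sum of the $k$ largest coordinates of $w$ never exceeds that of $z$.

By the theorem on weak majorization [20, Chapters 2 and 5], there is a doubly stochastic matrix $Q$ with $w\le Qz$. It can be taken rational. The uniform distribution $\bar\nu$ on the coordinates of $Qz$ satisfies $\bar\nu\le_{\rm cx}\mu$, through the coupling $Q_{ki}/m$. Since $\mathcal G$ is monotone and omits $\nu$, it also omits $\bar\nu$. Theorem 7(b) applies. □

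The hardness does not depend on having far more scenarios than assets.

**Proposition 9** (few scenarios). *In each case of Theorem 7(b), there is a constant $C$ such that a polynomial-time algorithm for the models of that class with $N\le Cn$ would imply NP $\subset$ BPP.*

**Proof.** Use Theorem 6 with $\varepsilon/2$. Replace the distribution of $\xi$ by that of an independent sample of size $N_0$, keeping all choices of $h$ and $k$. Properties (a) and (b) were verified for each $\xi$ separately, so they persist.

The left side of (12) is the integral over $\tau\in[0,1]$ of $P\{R^2\|\theta_\xi(x)\|^2>\tau^2\}$. For each $\xi$, this inequality is quadratic in the $n+1$ parameters $(x,\tau)$. The corresponding family of events thus has Vapnik–Chervonenkis dimension $O(n)$ [1, Chapter 8]. By uniform convergence [1, Chapter 4], a sample of size $N_0=O(n)$ estimates all their probabilities within $\varepsilon/2$, with probability at least $2/3$. Property (c) then holds with $\varepsilon$, and the decision procedure in Theorem 7 succeeds. □

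## 4 Risk Aversion and Coherence in Optimization

We turn from goals to numerical criteria. For a loss $Z$ with distribution $\mu$, we write $\rho(Z)$ and $\rho(\mu)$ interchangeably.

**Definition 10** (criteria and their envelopes). *A criterion is a function $\rho$ from finitely supported loss distributions to $(-\infty,\infty]$. It is regular if it is nondecreasing under first-order stochastic dominance and*

$$\rho(\nu)\le\liminf_i\rho(\nu_i)\tag{14}$$

*whenever $\nu_i\to\nu$ in distribution with supports in a common bounded set. It is tail-regular if, in addition, (14) holds whenever $\nu_i\to\nu$ in distribution and all $\nu_i$ have the mean of $\nu$. Its CVaR envelope is*

$$\rho^\sharp(\mu)=\sup\{\rho(\nu)\,|\,\nu\in\mathcal D_1,\ \nu\preceq\mu\}.$$

*The criterion is risk-averse if $\rho=\rho^\sharp$ on $\mathcal D_1$.*

Risk aversion thus means that $\rho$ is a nondecreasing function of the curve $\alpha\mapsto\phi_\alpha$. Monetary risk measures with this property were studied axiomatically by Mao and Wang [19]. They need not be convex, since the minimum of two of them is again risk-averse.

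**Theorem 11** (exact guarantee). *Let $\rho$ be regular, $\mu\in\mathcal D_1$ and $\omega\in\mathbb R$. Consider the task of finding $x\in X$ with $\rho(\mu_x)\le\omega$, given that some feasible portfolio has distribution $\mu$.*

*If $\omega\ge\rho^\sharp(\mu)$, every solution of (2) accomplishes the task. If $\omega<\rho^\sharp(\mu)$, the task is intractable on the sector models of Theorem 7(b). For tail-regular $\rho$, it is then also intractable with $X=X_L$, for each fixed rational $L\ge1$.*

**Proof.** Apply Corollary 8 to the goal $\{\nu\in\mathcal D_1\,|\,\rho(\nu)\le\omega\}$. It is monotone and closed, and it is tail-closed when $\rho$ is tail-regular. □

The program (2) does not involve $\rho$, so a single portfolio achieves the optimal guarantee for all regular criteria at once. If a small error is accepted, knowledge of $\mu$ can be dispensed with too. The method is the enumeration of top-$k$ bounds used for symmetric norms in [8].

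**Proposition 12** (one list for all benchmarks). *Fix rational $B,\varepsilon>0$. In polynomial time one can compute a list of feasible portfolios with the following property. For every $x\in X$ with losses in $[-B,B]$, some listed $x'$ satisfies*

$$\phi_\alpha(\mu_{x'})\le\phi_\alpha(\mu_x)+\varepsilon\qquad\text{for all }\alpha\in(0,1).\tag{15}$$

*This remains true for convex losses whose epigraphs are given by linear constraints, possibly with auxiliary variables.*

**Proof.** Take an integer $M\ge3B/\varepsilon$. Define levels by $1-\alpha_i=(1+1/M)^{-i}$, $i=1,\ldots,l$, stopping as soon as $1-\alpha_l\le\min_kp_k$. Consider all nondecreasing sequences $\omega_1,\ldots,\omega_l$ of multiples of $B/M$ in $[-B,B]$. There are at most $(l+1)^{2M+1}$ of them, which is polynomial in the input length.

For each sequence, list a solution of the constraints $\phi_{\alpha_i}(\mu_{x'})\le\omega_i$, $x'\in X$, if one exists. By [27, Theorem 16] this takes one linear program.

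Given $x$, round the values $\phi_{\alpha_i}(\mu_x)$ upward, and let $x'$ be the portfolio listed for the resulting sequence. For $\alpha\le\alpha_l$, let $\alpha_i$ be the first level with $\alpha_i\ge\alpha$. The $\alpha_i$-tail makes up at least a fraction $1-1/M$ of the $\alpha$-tail, so $\phi_{\alpha_i}(\mu_x)\le\phi_\alpha(\mu_x)+2B/M$. Hence

$$\phi_\alpha(\mu_{x'})\le\phi_{\alpha_i}(\mu_{x'})\le\phi_{\alpha_i}(\mu_x)+B/M\le\phi_\alpha(\mu_x)+\varepsilon .$$

For $\alpha\ge\alpha_l$, the CVaR of any portfolio equals its maximum loss, so the case $\alpha=\alpha_l$ applies. □

Call $\rho$ *approximable* if, for all rational $B,\varepsilon>0$, a polynomial-time algorithm lists feasible portfolios such that each $x\in X$ with losses in $[-B,B]$ is matched by a listed $x'$ with

$$\rho(f(x',y)-\varepsilon)\le\rho(f(x,y))+\varepsilon.\tag{16}$$

A risk measure is *monetary* if it is finite, monotone, and increases by $c$ when the constant $c$ is added to the loss. For such a measure, (16) is ordinary approximation with additive error $2\varepsilon$.

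**Theorem 13** (approximability and risk aversion). *Assume P $\ne$ NP. A regular criterion is approximable if and only if it is risk-averse. This equivalence also holds on sector models alone. For tail-regular criteria, it holds on models with $X=X_1$ alone.*

**Proof.** Inequality (15) says that the distribution of $f(x',y)-\varepsilon$ is $\preceq\mu_x$. For risk-averse $\rho$ this gives (16).

Conversely, suppose that $\nu\preceq\mu$ but $\rho(\nu)>\rho(\mu)$, and let $W\sim\nu$. By (14), there is a rational $\varepsilon>0$ with $\rho(W-\varepsilon)>\rho(\mu)+\varepsilon$. Apply Theorem 11 to the criterion $Z\mapsto\rho(Z-\varepsilon)$ at the level $\omega=\rho(\mu)+\varepsilon$. An algorithm achieving (16), with $B$ bounding the support of $\mu$, would solve the resulting intractable problem. □

Neither regularity assumption can simply be omitted. The best-case loss $\min_kf(x,y_k)$ is monotone and is not risk-averse, yet $N$ linear programs minimize it. It violates (14). The criterion $E\min\{Z,Z'\}$, with $Z'$ an independent copy of $Z$, is regular and is not risk-averse. It is concave in $x$, however, so on $X_1$ it is minimized by a single asset.

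A stronger condition emerges when risk is measured at many places in one model. Regard the scenarios as first-stage nodes of a tree, each with $d$ successors, so that $f(x,y)\in\mathbb R^d$ lists the losses below node $y$. A measure $r$ is applied at each node, and $\rho$ aggregates the results. Equally, the nodes may be trading desks, with $\rho$ giving their average or largest capital requirement. No law invariance is assumed of $r$.

**Theorem 14** (two stages and coherence). *Assume P $\ne$ NP. Let $\rho$ be a regular monetary criterion, and let $r:\mathbb R^d\to\mathbb R$ be monetary. The following are equivalent.*

*(a) For all rational $B,\varepsilon>0$, on models whose feasible outcomes lie in $[-B,B]^d$, a polynomial-time algorithm lists feasible portfolios, one of which minimizes $\rho(r(f(x,y)))$ to within $\varepsilon$.*

*(b) The criterion $\rho$ is risk-averse and $r$ is convex.*

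*In particular, if $\rho$ is risk-averse and $r$ is positively homogeneous, then (a) holds exactly when $r$ is coherent.*

**Proof.** A monetary $r$ is Lipschitz continuous. Suppose (b) holds. Take a fine rational grid in $[-B,B]^d$, round the values of $r$ there slightly upward to rationals, and let $\tilde r$ be the lower convex envelope of these data. We can arrange that $r\le\tilde r\le r+\varepsilon/2$ on the cube. The epigraph of $\tilde r$ has a fixed linear description. Proposition 12, applied to the bounded convex loss $\tilde r(f(x,y))$ with error $\varepsilon/2$, gives (a).

If $\rho$ is not risk-averse, use outcomes whose $d$ coordinates are equal. Up to a constant, the problem is then the one-stage problem for $\rho$. The proof of Theorem 13, whose hard sector models have bounded losses, rules out (a).

If $r$ is not convex, continuity gives $z,z'$ with $r((z+z')/2)>(r(z)+r(z'))/2$. Adding a constant to $z$ preserves this inequality, so we may assume $r(z)=r(z')$. After a small perturbation, $z$ and $z'$ are rational and, for some rational $\varepsilon>0$,

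$$r((z+z')/2)>a+\varepsilon,\qquad\text{where }a=\max\{r(z),r(z')\}.$$

Let $\mu$ be uniform on $\{z,z'\}$. Let $\mathcal G$ consist of the distributions in $\mathcal D_d$ of vectors $Z$ with $\rho(r(Z))\le\rho(a)+\varepsilon$. This goal is closed, and it omits the point mass at $(z+z')/2$, which is $\le_{\rm cx}\mu$. An algorithm as in (a) would solve the shaping problem $(\mu,\mathcal G)$ on the models of Theorem 7(b), a contradiction. □

The envelope has a closed form for *distortion risk measures*. Let $g:[0,1]\to[0,1]$ be nondecreasing and left-continuous, with $g(0)=0$ and $g(1)=1$, and put

$$\rho_g(Z)=\int_{-\infty}^{\infty}\big[g(P\{Z>t\})-1_{\{t<0\}}\big]\,dt.\tag{17}$$

Let $\hat g$ be the least concave majorant of $g$. The envelope identity below is a form of a known convexification principle, for which see [24]. We prove it because our distributions are restricted to $\mathcal D_1$.

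**Proposition 15** (distortion measures). *The criterion $\rho_g$ is regular, and $\rho_g^\sharp=\rho_{\hat g}$ on $\mathcal D_1$. It is tail-regular if there is $a\ge0$ such that*

$$g(u)\ \ge\ au\ \ge\ 1-g(1-u)\qquad\text{for all small }u>0.\tag{18}$$

**Proof.** Monotonicity is clear. Since $g$ is lower semicontinuous, Fatou's lemma in (17) gives (14) for uniformly bounded sequences.

Under (18), put $h(u)=g(u)-au$. Then

$$\rho_g(Z)-aEZ=\int_{-\infty}^{\infty}\big[h(P\{Z>t\})-h(1)1_{\{t<0\}}\big]\,dt .$$

Let $Z_i\to Z$ in distribution, with $|Z|<T$. Outside $[-T,T]$, the integrand vanishes for $Z$, and by (18) it is nonnegative for $Z_i$ when $i$ is large. On $[-T,T]$, Fatou's lemma applies. This gives (14) when the means agree.

If $\mu$ is uniform on $z_1\ge\cdots\ge z_m$, then

$$\rho_g(\mu)=\sum_{k=1}^m\Big[g\Big(\frac km\Big)-g\Big(\frac{k-1}m\Big)\Big]z_k.\tag{19}$$

For $\hat g$, the weights in (19) are nonnegative and nonincreasing. Thus $\rho_{\hat g}$ is a nonnegative combination of the sums of the $k$ largest losses. Representing two distributions with a common $m$ shows that it respects $\preceq$. Since $\rho_g\le\rho_{\hat g}$, we get $\rho_g^\sharp\le\rho_{\hat g}$.

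For the reverse inequality, let $g_M$ be the least concave majorant of the points $(i/M,g(i/M))$, $0\le i\le M$. It agrees with $g$ at its breakpoints. Average the decreasing quantile function of $\mu$ over each interval between consecutive breakpoints. This gives $\nu_M\in\mathcal D_1$ with $\nu_M\le_{\rm cx}\mu$ and $\rho_g(\nu_M)=\rho_{g_M}(\mu)$.

The value $\hat g(u)$ is the supremum of the heights at $u$ of chords of $g$. Round the endpoints of such a chord down to the grid. Left-continuity of $g$ and monotonicity of $g_M$ show that $g_M(u)\to\hat g(u)$. By (19), $\rho_g(\nu_M)\to\rho_{\hat g}(\mu)$. □

Condition (18) says that extreme losses carry at least some linear weight, and extreme gains at most that weight.

**Corollary 16** (exact approximation factors). *Assume P $\ne$ NP. The measure $\rho_g$ is approximable if and only if $g$ is concave, that is, if and only if $\rho_g$ is coherent. Moreover, let*

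$$\kappa(g)=\sup_{0<u\le1}\frac{\hat g(u)}{g(u)}\in[1,\infty].$$

*On models with equally likely scenarios and nonnegative feasible losses, no polynomial-time algorithm minimizes $\rho_g$ within a constant factor smaller than $\kappa(g)$. When $\kappa(g)$ is finite, that factor is achieved by minimizing the CVaR mixture $\rho_{\hat g}$. This is one linear program, solvable in polynomial time provided the values $\hat g(k/N)$ are rational and computable in polynomial time.*

**Proof.** Let $\mu_u$ give loss 1 with rational probability $u$ and loss 0 otherwise. Then $\rho_g(\mu_u)=g(u)$ and $\rho_g^\sharp(\mu_u)=\hat g(u)$. By Proposition 15 and left-continuity, $\rho_g$ is risk-averse exactly when $g=\hat g$. Theorem 13 gives the first assertion. The equivalence of concavity and coherence is classical [13].

If $1\le\kappa<\kappa(g)$, left-continuity gives a rational $u$ with $\kappa g(u)<\hat g(u)$. Theorem 11, with benchmark $\mu_u$ and level $\kappa g(u)$, excludes the factor $\kappa$ already for losses in $[0,1]$.

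For nonnegative losses, $\rho_g\le\rho_{\hat g}\le\kappa(g)\rho_g$, which gives the matching guarantee. Formula (19) expresses $\rho_{\hat g}$ as a mixture of the mean and of CVaRs at levels $1-k/N$, and (1) turns its minimization into a linear program. □

## 5 An Example with a Rare Default

Suppose that some long-only portfolio loses 100 with probability 0.04 and nothing otherwise. Call this distribution $\mu$, and take $\alpha=0.95$. Its VaR is 0, its mean is 4, and its CVaR is 80. The lower CVaR of [27], namely $\mathrm{CVaR}^-=E\{Z\,|\,Z\ge\mathrm{VaR}\}$, equals 4.

Table 1 compares the values attained by this portfolio with the best values that a polynomial-time algorithm can guarantee from the knowledge that it exists, assuming P $\ne$ NP.

| criterion | value at $\mu$ | best guarantee on $X_1$ |
|---|---|---|
| VaR | 0 | 80 |
| $\mathrm{CVaR}^-$ | 4 | 80 |
| CVaR | 80 | 80 |
| (mean + VaR)/2 | 2 | 42 |
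| $P\{Z>10\}$ | 0.04 | 0.40 |
| $E\sqrt{[Z]^+}$ | 0.4 | 2 |

Table 1: Attainable values and optimal polynomial-time guarantees.

**Quantile criteria.** VaR is the distortion measure with $g(u)=1_{\{u>1-\alpha\}}$. It satisfies (18) with $a=0$, and $\hat g(u)=\min\{1,u/(1-\alpha)\}$ is the distortion of CVaR. Theorem 11 gives the first row. The same threshold holds for every functional between VaR and CVaR, regular or not, since a bound on such a functional also bounds VaR. This gives the next two rows.

The mean-VaR blend satisfies (18) with $a=1/2$, and its envelope is the corresponding mean-CVaR blend. Its approximation factor in Corollary 16 is 21.

**Probability of a large loss.** The criterion $P\{Z>t\}$ is lower semicontinuous under all convergence in distribution, so it is tail-regular. If $\nu\preceq\mu$ exceeds $t$ with probability $\beta>0$, the upper $\beta$ part of $\mu$ has mean above $t$. Conversely, if that mean exceeds $t$ for a rational $\beta$, replacing that part of $\mu$ by its mean gives $\nu\preceq\mu$ with $\nu((t,\infty))\ge\beta$.

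The envelope is therefore the buffered probability of exceedance of Mafusalov and Uryasev [18]. Here it is the supremum of those $\beta$ with $4/\beta>10$, which is 0.40.

**Diminishing sensitivity to losses.** The last criterion is the expectation of a nonnegative, continuous, nondecreasing function, so it too is tail-regular. Every $\nu\preceq\mu$ has $E[Z]^+\le4$. Jensen's inequality bounds the envelope by 2, and the sure loss 4 attains this bound.

The same effect occurs in cumulative prospect theory, whose negated value is a regular criterion. With the parameters of [28], an even chance of losing 2 is rated about $0.454\cdot2^{0.88}\approx0.84$ times as bad as a sure loss of 1. That criterion is thus not risk-averse. By Theorem 13, it is not approximable on sector models unless P = NP.

All six guarantees in Table 1 are achieved by any solution of (2). In this example, that system consists of just two requirements: the expected positive loss is at most 4, and no loss exceeds 100.
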